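# Joint overlap and the target population average treatment effect when sources record different covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Several studies can together identify the target population average treatment effect (TATE) even if none of them covers the target population alone. This is known when the pooled studies record the same covariates. We ask whether it remains true when each study records its own covariates, given which its conditional average treatment effect is transportable. The answer depends on the sets of studies that record each covariate. Joint overlap guarantees identifiability if and only if any two of these sets are nested or disjoint. Identifiability guarantees root-$n$ estimation if and only if the studies can be ordered so that every set is an interval. Otherwise the worst-case minimax error over identifiable designs is at least of order $n^{-1/4}$, although overlap is strict and all selection and treatment probabilities are known. This rate is sharp for three studies, whereas with four studies convergence can be arbitrarily slow. For every recording pattern, we also derive the semiparametric efficiency bound. When it is finite, a doubly robust estimator attains it under product rate conditions.

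## 1 Introduction

Causally interpretable meta-analysis standardizes treatment effects from a collection of source studies to a target population in which only baseline covariates are observed. One of its attractions is that the studies can fill each other's gaps. Dahabreh et al. (2023) showed that the TATE is identifiable if the conditional average treatment effect (CATE) is transportable and every member of the target population is eligible for at least one study. The latter condition is called joint overlap. Su et al. (2024) obtained the efficiency bound and efficient estimators in this model. Their estimators divide each covariate value among the studies that cover it, in proportion to the information each study carries there.

This division requires every study to record the same standardization variables. Yet a study needs to be standardized only on the effect modifiers in which it differs from the target population, and these vary between studies. A trial in patients with diabetes and a trial in patients with hypertension may each be transportable, without either recording the other's entry criterion. Two questions then arise.

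The first is whether joint overlap still identifies the TATE. We show that it always does exactly when the recording pattern is *laminar*. For every other pattern, it can happen that everyone is eligible for some study, every study has zero effect in every subgroup, and the TATE is nonzero.

The second is whether an identifiable TATE can still be estimated at the parametric rate. We show that it always can exactly when the pattern has the *consecutive ones property*. For the remaining patterns with three studies, the worst-case rate is exactly $n^{-1/4}$. With four studies and three covariates, no rate can be guaranteed.

The closest work on differing covariates is Steingrimsson et al. (2024). They group trials by the covariates recorded and assume that each group covers the target population, so that each group identifies the TATE alone. Berrett (2024) derives efficient estimators for arbitrary recording patterns in the presence of a complete dataset. Graham et al. (2024) characterize influence functions in general data fusion models. To our knowledge, the patterns for which joint overlap yields identifiability, or identifiability yields root-$n$ estimation, have not been determined before. All proofs are in the supplementary material.

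## 2 Identifiability under study-specific transportability

The baseline covariates $X$ take values in $[0,1]^p$, equipped with Lebesgue measure $\lambda$. Categorical covariates can be represented by dividing $[0,1]$ into intervals. Study $d\in[m]=\{1,\dots,m\}$ records the subvector $X_{S_d}$, where $\emptyset\ne S_d\subset[p]$. We call $\mathcal S=(S_1,\dots,S_m)$ the *pattern* and write
$$R_j=\{d:j\in S_d\}$$
for the set of studies that record covariate $j$.

We observe $n$ independent copies of $O$. A target observation has $G=1$ and reveals $X$. A source observation has $G=0$ and reveals the study label $D$, the covariates $X_{S_D}$, a binary treatment $A$ and an outcome $Y$. Let $\alpha=\mathrm{pr}(G=1)$, and let $Q$ be the target distribution of $X$, with density $q$. Define the relative sampling intensity $\rho_d(x_{S_d})$ by
$$\mathrm{pr}(D=d,\,X_{S_d}\in B)=E_Q\{\rho_d\,I(X_{S_d}\in B)\}.$$
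In study $d$, the propensity score is $e_d(a\mid x_{S_d})$ and the conditional outcome mean is $\mu_d(a,x_{S_d})$.

Functions of $x_{S_d}$ are regarded as functions on the whole cube, and identities between functions hold almost everywhere. The *eligibility set* of study $d$ is $\mathcal X_d=\{\rho_d>0\}$, and its complement is $\mathcal N_d$. *Joint overlap* means that $\lambda(\bigcap_d\mathcal N_d)=0$.

With potential outcomes $Y(0)$ and $Y(1)$, the target CATE and the TATE are
$$\delta(x)=E\{Y(1)-Y(0)\mid X=x,G=1\},\qquad \theta=E_Q(\delta).$$
The next two assumptions hold throughout.

**Assumption 1 (Boundedness).** The potential outcomes lie in $[-1,1]$, and $\lambda(\mathcal X_d)>0$ for every $d$. For a constant $C\ge 2m$, we have $\alpha\ge C^{-1}$ and $C^{-1}\le q\le C$. On $\mathcal X_d$, we have $C^{-1}\le\rho_d\le C$ and $e_d(a\mid\cdot)\ge C^{-1}$ for $a=0,1$.

**Assumption 2 (Validity).** For every study $d$:

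(i) consistency holds, and treatment is mean exchangeable given $X_{S_d}$;

(ii) $E\{Y(1)-Y(0)\mid X_{S_d},D=d\}=E\{Y(1)-Y(0)\mid X_{S_d},G=1\}$ on $\mathcal X_d$.

Under assumption 1, joint overlap is strict, in the sense that $\sum_d\rho_d\ge C^{-1}$. Assumption 2(ii) holds, for instance, if the CATE given $X$ is transportable and each study is selected from the target population only on covariates that it records. This will be the case in all our counterexamples. Assumption 2 gives
$$\delta_d:=\mu_d(1,\cdot)-\mu_d(0,\cdot)=E_Q(\delta\mid X_{S_d})\quad\text{on }\mathcal X_d. \tag{1}$$

We call $\mathcal D=(q,\rho_1,\dots,\rho_m,e_1,\dots,e_m)$ the *design*. It is *identifiable* if any two laws with this design that give the same distribution of $O$ have the same TATE.

A *partition* is a tuple $\chi=(\chi_1,\dots,\chi_m)$ of integrable, possibly negative functions such that $\chi_d$ depends only on $x_{S_d}$ and $\sum_d\chi_d=1$. Its *leakage* is the weight it places where the studies have no data,
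$$L(\chi)=\sum_d\int_{\mathcal N_d}|\chi_d|\,\mathrm d\lambda .$$
A partition with zero leakage is *admissible*.

**Lemma 1 (Identifiability).** A design is identifiable if and only if $\inf_\chi L(\chi)=0$, where $\chi$ ranges over all partitions. This condition implies joint overlap. For any admissible partition,
$$\theta=\sum_dE_Q(\chi_d\delta_d). \tag{2}$$

When all studies record $X$, joint overlap immediately supplies an admissible partition. In general it does not.

**Example 1.** Let $X_1$ and $X_2$ be independent fair binary indicators of two conditions. Study 1 records only $X_1$ and enrols those with $X_1=1$. Study 3 records only $X_2$ and enrols those with $X_2=1$. Study 2 records both and enrols those with neither condition. Joint overlap holds. If
$$\delta(1,0)=\delta(0,1)=1,\qquad\delta(1,1)=-1,\qquad\delta(0,0)=0,$$
then every $\delta_d$ is zero, while $\theta=1/4$. Patients with both conditions are counted twice, and no study can isolate them.

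Call a pattern *laminar* if any two of the sets $R_j$ are nested or disjoint. Monotone patterns $S_1\subset\dots\subset S_m$ are laminar, as are all patterns with two studies.

**Theorem 1 (Sufficiency of joint overlap).** For a pattern $\mathcal S$, the following are equivalent:

(a) $\mathcal S$ is laminar;

(b) every design with joint overlap has an admissible partition with values in $\{0,1\}$;

(c) every design with joint overlap is identifiable.

Outside the laminar case, negative weights can be unavoidable. Suppose that study 2 in example 1 also enrols patients with both conditions. The design becomes identifiable, and its only admissible partition is $(X_1,\,1-X_1-X_2,\,X_2)$. Take $\delta(1,1)=1$, $\delta(0,0)=0.2$ and $\delta(1,0)=\delta(0,1)=-0.8$. Every subgroup effect in every study is then positive, but $\theta=-0.1$.

## 3 Rates of convergence

Define the minimax errors
$$r_n(\mathcal D)=\inf_{\hat\theta}\sup E|\hat\theta-\theta|,\qquad r_n(\mathcal S)=\sup_{\mathcal D\text{ identifiable}}r_n(\mathcal D).$$
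The first supremum is over all laws with design $\mathcal D$. The second is over designs with pattern $\mathcal S$ and the given constant $C$. The estimator may use $\mathcal D$, so our lower bounds owe nothing to the estimation of selection or propensity scores. Unknown designs are treated in §4. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\mathcal S$ and $C$.

Call a pattern *consecutive* if the studies can be ordered so that every $R_j$ is an interval. This is the consecutive ones property of the matrix that indicates which study records which covariate. Laminar patterns are consecutive, and so is the pattern of example 1. Another instance is a sequence of trials in which no covariate is reintroduced after it has been dropped.

**Theorem 2 (Root-$n$ estimation).** For a pattern $\mathcal S$, the following are equivalent:

(a) $\mathcal S$ is consecutive;

(b) every identifiable design has an admissible partition with values in $\{-1,0,1\}$;

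(c) $r_n(\mathcal S)\asymp n^{-1/2}$;

(d) $r_n(\mathcal D)=O(n^{-1/2})$ for every identifiable design.

If these conditions fail, then $r_n(\mathcal S)\gtrsim n^{-1/4}$. Moreover, a single identifiable design satisfies $r_n(\mathcal D)\gtrsim n^{-1/4}(\log n)^{-2m}$ for all large $n$.

Smoothness of the CATE does not restore the parametric rate.

**Corollary 1 (Smooth effects).** If $\mathcal S$ is not consecutive, there is an identifiable design for which $n^{1/2}r_n(\mathcal D)\to\infty$ even when $\delta$ is restricted to a Hölder ball around zero, of any order and positive radius.

Patterns that are not consecutive can differ greatly in difficulty. Call a pattern with $m\ge3$ a *ring* if the studies can be placed on a circle so that every nonempty $R_j$ consists of one study, two neighbours, or all studies. Every pattern with three studies is a ring.

**Theorem 3 (Slower rates).**

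(a) If $\mathcal S$ is a ring and is not consecutive, then $r_n(\mathcal S)\asymp n^{-1/4}$.

(b) If $\mathcal S=(\{1\},\{2\},\{3\},\{1,2,3\})$, then $\inf_n r_n(\mathcal S)>0$. For every positive sequence $a_n\to0$, some identifiable design has $r_n(\mathcal D)\ge a_n$ for all large $n$.

The upper bound in (a) places no regularity condition on the eligibility sets. We show that identifiability alone yields, for each $K$, a partition bounded by $2K$ with leakage at most $4/K$. Balancing a bias of order $K^{-1}$ against a standard deviation of order $Kn^{-1/2}$ gives the rate.

**Table 1.** Four representative patterns.

| $S_1,\dots,S_m$ | Type | Joint overlap suffices | Order of $r_n(\mathcal S)$ |
|---|---|---|---|
| $\{1,2\},\{2,3\}$ | Laminar | Yes | $n^{-1/2}$ |
| $\{1\},\{1,2\},\{2\}$ | Consecutive | No | $n^{-1/2}$ |
| $\{1,2\},\{2,3\},\{1,3\}$ | Ring | No | $n^{-1/4}$ |
| $\{1\},\{2\},\{3\},\{1,2,3\}$ | None of these | No | $1$ |

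## 4 Efficient estimation

### 4.1 Semiparametric efficiency bound

We now suppose that only the eligibility sets are known and that they satisfy the condition of lemma 1. The pattern is arbitrary. Let $\mathcal P$ consist of the observed data laws that have these eligibility sets and satisfy assumptions 1 and 2 for some $C$. Influence functions at $P\in\mathcal P$ are defined relative to paths in $\mathcal P$ with $\mathrm dP_t/\mathrm dP=1+ts+O(t^2)$ uniformly, for a bounded score $s$. The efficient influence function (EIF) is the one with least variance.

Following Su et al. (2024), put
$$U=\frac{2A-1}{e_D(A\mid X_{S_D})}\{Y-\mu_D(A,X_{S_D})\},\qquad w_d=\{\mathrm{var}(U\mid X_{S_d},D=d)\}^{-1}.$$
Let $\mathcal W$ be the set of square-integrable admissible partitions. It is a known closed affine set. For $\chi\in\mathcal W$, define
$$\varphi(O,\chi)=\sum_dI(D=d)\frac{\chi_d}{\rho_d}U+\frac G\alpha\Big(\sum_d\chi_d\delta_d-\theta\Big).$$
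Its variance is
$$\psi(\chi)=\sum_dE_Q\Big(\frac{\chi_d^2}{\rho_dw_d}\Big)+\frac1\alpha\mathrm{var}_Q\Big(\sum_d\chi_d\delta_d\Big), \tag{3}$$
where terms containing $\chi_d$ are zero on $\mathcal N_d$.

**Assumption 3 (Regularity conditions).** At $P$, we have $\|\delta\|_\infty<2$ and $w_d\le C$ on $\mathcal X_d$.

**Lemma 2 (EIF).** Under assumption 3, the TATE has an influence function at $P$ if and only if $\mathcal W\neq\emptyset$. In that case $\varphi(\cdot,\chi)$ is an influence function for every $\chi\in\mathcal W$. The EIF is $\varphi(\cdot,\chi^*)$, where $\chi^*$ is the unique minimizer of (3) over $\mathcal W$.

Any element of $\mathcal W$ gives $r_n(\mathcal D)=O(n^{-1/2})$, by lemma S1 of the supplementary material. Theorem 2 therefore shows that identifiability guarantees a finite efficiency bound exactly for consecutive patterns.

### 4.2 Estimators and asymptotics

Split the sample into a fixed number of equal folds. Let $\hat\alpha=n^{-1}\sum_iG_i$. Every other estimate evaluated at $O_i$ is fitted without the fold that contains $i$. With $\hat U$ and $\hat\delta_d$ obtained from $\hat e_d$ and $\hat\mu_d$, set
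$$\hat\theta=\frac1n\sum_{i=1}^n\sum_d\hat\chi_d(X_{i,S_d})\Big\{\frac{I(D_i=d)}{\hat\rho_d(X_{i,S_d})}\hat U_i+\frac{G_i}{\hat\alpha}\hat\delta_d(X_{i,S_d})\Big\}.$$
Write $\|\cdot\|_k$ for the $L_k(\lambda)$-norm. With norms taken over $\mathcal X_d$, let
$$\epsilon_{1d}=\sum_a\|(\hat\mu_d-\mu_d)(a,\cdot)\|_4,\qquad \epsilon_{2d}=\|\hat\rho_d-\rho_d\|_4+\sum_a\|(\hat e_d-e_d)(a\mid\cdot)\|_4 .$$

**Assumption 4 (Nuisance estimators).** For every fold, $\hat\chi\in\mathcal W$ and $\sum_d\|\hat\chi_d-\bar\chi_d\|_2=o_P(1)$ for a fixed $\bar\chi\in\mathcal W$. On $\mathcal X_d$, we have $|\hat\mu_d|\le1$ and $\hat e_d,\hat\rho_d\in[C^{-1},C]$.

**Theorem 4 (Asymptotic behaviour).** Under assumption 4, with each condition below imposed for all studies and folds:

(a) if $\epsilon_{1d}\epsilon_{2d}=o_P(1)$, then $\hat\theta-\theta=o_P(1)$;

(b) if $\epsilon_{1d}+\epsilon_{2d}=o_P(1)$ and $\epsilon_{1d}\epsilon_{2d}=o_P(n^{-1/2})$, then
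$$\hat\theta-\theta=n^{-1}\sum_i\varphi(O_i,\bar\chi)+o_P(n^{-1/2}).$$

Efficiency requires $\bar\chi=\chi^*$. This can be achieved without further rate conditions.

**Proposition 1 (Learned weights).** Let assumption 3 hold and $\mathcal W\ne\emptyset$. Form $\hat\psi$ by substituting $L_2$-consistent training-sample estimates of $\alpha$, $q$, $\rho_d$, $w_d$ and $\delta_d$ in (3). Suppose that all are uniformly bounded, that the first four are uniformly bounded away from zero, and that $\hat q$ is a density. Then the minimizer of $\hat\psi$ over $\mathcal W$ converges to $\chi^*$ in $L_2$, in probability.

### 4.3 Connections to existing works

If every $S_d=[p]$, then $\sum_d\chi_d\delta_d=\delta$ and $\chi_d^*=\rho_dw_d/\sum_{d'}\rho_{d'}w_{d'}$. Lemma 2 then reduces to lemma 2 of Su et al. (2024). With differing covariates, the second term of (3) varies with $\chi$, so the optimal weights also depend on the treatment effects. If every $\mathcal X_d$ is the whole cube, constant partitions give the analogue of the combinations in Steingrimsson et al. (2024). Berrett (2024) also expresses an efficiency bound as a quadratic programme over functions of subvectors, and lemma 2 is an explicit calculation of the kind treated generally by Graham et al. (2024). Our main contribution lies in theorems 1–3.

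It is well known that identifiable parameters can fail to be root-$n$ estimable (van der Vaart, 1991). For treatment effects, a familiar cause is propensity scores near zero or one (Khan and Tamer, 2010). Assumption 1 rules this out, and the large weights here come from the constraint that $\chi_d$ depend only on $x_{S_d}$.

Laminarity is the hierarchy condition in the dichotomy of Dalvi and Suciu (2007) for the complexity of probabilistic database queries. Our lower bounds use signed measures with prescribed marginals, as does the study of contextuality (Abramsky and Brandenburger, 2011). The acyclicity condition that governs the extension of probability marginals (Vorob'ev, 1962) does not decide our questions, since the last pattern of table 1 is acyclic. The necessity part of theorem 2 uses the structure theorem of Tucker (1972).

## 5 Numerical example

The instability in theorem 3(b) is already visible with categorical covariates. Let $\Omega$ consist of the $3K$ triples
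$$(1-2^t,\,2^t,\,0),\qquad(1-2^t,\,0,\,2^t),\qquad(1-2^{t+1},\,2^t,\,2^t)\qquad(t=0,\dots,K-1). \tag{4}$$
Each triple sums to one, and each coordinate takes $K+1$ values. Use these values to name the levels of three independent uniform covariates. Study $i\le3$ records $X_i$ and excludes its level $0$. Study 4 records everything and excludes the cells in $\Omega$.

The partition $(x_1,x_2,x_3,1-x_1-x_2-x_3)$ is admissible, and it is the only one. Indeed, $\chi_i(0)=0$ for $i\le3$. If $\chi_1(1-2^t)=1-2^t$, then the first two triples force $\chi_2(2^t)=\chi_3(2^t)=2^t$, and the third forces $\chi_1(1-2^{t+1})=1-2^{t+1}$.

Take $K=20$, $\rho_d=1/8$ on $\mathcal X_d$, equal randomization, and outcomes that are fair random signs, so that $w_d=1/4$. Every study admits more than $95\%$ of the target population. Had all studies recorded all three covariates, the efficiency bound would be at most $32$. With the actual records, it is at least $32(2^{20}-1)^2/21>10^{12}$. Here an analyst would do far better to accept the small bias from ignoring the $60$ cells, out of $9261$, that study 4 excludes.

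## 6 Discussion

The recording pattern can be inspected before any outcome is analysed. For a laminar pattern, it is enough to check joint overlap. For a consecutive pattern, identifiability must be checked separately, but it then comes with bounded weights. For other patterns, the size of the weights must also be examined.

The slow rates for a fixed design use eligibility sets with infinitely many pieces. For finite unions of boxes, averaging over grid cells turns lemma 1 into a finite linear programme, so identifiability gives a bounded admissible partition. The difficulty then appears in the constant, as in §5.

Our positive results use the bounds on $q$ and do not cover structural zeros in the target population. We have also not determined the exact order of $r_n(\mathcal S)$ for every pattern. For those that are not consecutive, are not rings, and have no claw minor in the sense of §S1, we prove only the lower bound $n^{-1/4}$.

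---

# Supplementary material

For $T\subset[p]$, let $\Pi_T$ integrate out the coordinates outside $T$ with respect to $\lambda$, and write $\Pi_d=\Pi_{S_d}$. These operators are contractions on $L_1$ and satisfy $\Pi_T\Pi_{T'}=\Pi_{T\cap T'}$. In particular, a function that depends only on $x_T$, and also only on $x_{T'}$, depends only on $x_{T\cap T'}$.

## S1 Risk bounds and constructions

Given eligibility sets, the *canonical design* has $q=1$, $\rho_d=1_{\mathcal X_d}/(2m)$ and $e_d=1/2$. It satisfies assumption 1, with $\alpha\ge1/2$.

For any design and $|\nu|\le1$, define a law $P_\nu$ as follows. The full covariate vector in study $d$ has density proportional to $\rho_dq$, and treatment is randomized according to $e_d$. In every population, $Y(0)=0$ and $Y(1)\in\{-1,1\}$ has conditional mean $\nu(X)$. Assumption 2 holds, with $\delta=\nu$.

A *$(\gamma,\epsilon)$-witness* is a function $\nu$ such that
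$$|\nu|\le1,\qquad\int\nu\,\mathrm d\lambda\ge\gamma>0,\qquad\max_d\|1_{\mathcal X_d}\Pi_d\nu\|_2\le\epsilon .$$
It is a CATE that changes the TATE by at least $\gamma$ and each source CATE by at most $\epsilon$. If $\epsilon=0$, the canonical design is not identifiable.

**Lemma S1.** (a) For every design and partition, $r_n(\mathcal D)\lesssim L(\chi)+n^{-1/2}\sum_d\|\chi_d\|_2$.

(b) If a $(\gamma,\epsilon)$-witness exists, the canonical design has $r_n(\mathcal D)\ge(\gamma/4)\min\{1,(n^{1/2}\epsilon)^{-1}\}$.

*Proof.* (a) Since $\theta=\sum_dE_Q(\chi_d\delta)$ and $|\delta|\le2$, equation (1) gives
$$\Big|\theta-\sum_dE_Q(1_{\mathcal X_d}\chi_d\delta_d)\Big|\le2C\,L(\chi). \tag{S1}$$
The sum in (S1) is the mean of
$$\sum_dI(D=d)\frac{\chi_d}{\rho_d}\frac{(2A-1)Y}{e_d(A\mid X_{S_d})},$$
whose second moment is at most $2C^3\sum_d\|\chi_d\|_2^2$. Use its sample average.

(b) Let $\tau=\min\{1,(n^{1/2}\epsilon)^{-1}\}$. The TATEs under $P_{\tau\nu}$ and $P_0$ differ by at least $\tau\gamma$. The chi-squared divergence for one observation is
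$$\frac{\tau^2}{4m}\sum_d\|1_{\mathcal X_d}\Pi_d\nu\|_2^2\le\frac1{4n}.$$
The Kullback–Leibler divergence for the sample is thus at most $1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Le Cam's two-point bound gives risk at least $\tau\gamma/4$. ∎

A pattern $\mathcal S'$ with studies $M\subset[m]$ and $p'$ covariates is a *minor* of $\mathcal S$ if
$$R'_k=M\cap\bigcap_{j\in T_k}R_j\qquad(k\in[p'])$$
for some nonempty sets $T_k\subset[p]$. The next lemma transfers counterexamples from a minor, using the device of additive secret sharing.

**Lemma S2.** Given eligibility sets for a minor $\mathcal S'$, there are eligibility sets for $\mathcal S$ that inherit joint overlap and identifiability whenever these hold. Every $(\gamma,\epsilon)$-witness for the former gives a $(2^{-p}\gamma,\epsilon)$-witness for the latter.

*Proof.* Let $X\sim\lambda$. Split the binary digits of $X_j$ into a fair bit $B_j$ and uniform variables $V_{j1},\dots,V_{jp'}$, all independent. Put $Z_k=\sum_{j\in T_k}V_{jk}\bmod1$, so that $Z$ is uniform on $[0,1]^{p'}$.

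For $d\in M$, we have $k\in S'_d$ exactly when $T_k\subset S_d$. Hence $X_{S_d}$ determines $Z_{S'_d}$. Given $X_{S_d}$, the other coordinates of $Z$ remain independent and uniform, because each has its own unobserved summand.

Set $\mathcal X_d=\{Z\in\mathcal X'_d\}$ for $d\in M$, and $\mathcal X_d=\{B_j=1\text{ for all }j\in S_d\}$ otherwise. Joint overlap is inherited. Composing a partition with $Z$ and giving zero weight to studies outside $M$ preserves its leakage. By lemma 1, identifiability is inherited too.

Given a witness $\nu'$, let $\nu=\nu'(Z)\prod_j(1-B_j)$. Then $\int\nu=2^{-p}\int\nu'$. For $d\in M$, we have $|\Pi_d\nu|\le|(\Pi_{S'_d}\nu')(Z)|$. For $d\notin M$, the function $\Pi_d\nu$ vanishes on $\mathcal X_d$. ∎

Fix a study $d_*$. Call a partition *additive* if
$$\chi_d=I(d=d_*)+\sum_{j\in S_d}f_{dj}(x_j),\qquad\sum_{d\in R_j}f_{dj}=0,$$
with bounded functions $f_{dj}$. Such partitions allow us to combine a sequence of designs into one.

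**Lemma S3.** Fix a pattern. Suppose that for every $\ell\ge1$ there are eligibility sets with an additive admissible partition and a $(\gamma_\ell,\epsilon_\ell)$-witness. Put $u_\ell=\{\ell(\ell+1)\}^{-1}$. Then a single identifiable canonical design has a $(u_\ell^p\gamma_\ell,\epsilon_\ell)$-witness for every $\ell$.

*Proof.* Take disjoint intervals $I_\ell\subset[0,1]$ of lengths $u_\ell$, and rescale every coordinate of construction $\ell$ to $I_\ell$. Let $\mathcal N_d$ be the union over $\ell$ of the rescaled excluded sets, the $\ell$th of which lies in $\{x_{S_d}\in I_\ell^{S_d}\}$. Extend the rescaled $f^\ell_{dj}$ and $\nu^\ell$ by zero.

The integral of $\nu^\ell$ is multiplied by $u_\ell^p$. Its image under $\Pi_d$ vanishes outside $I_\ell^{S_d}$, and inside it equals the rescaled original image times $u_\ell^{p-|S_d|}\le1$. This gives the witnesses.

The partition $I(d=d_*)+\sum_{\ell\le k}\sum_{j\in S_d}f^\ell_{dj}$ vanishes on the first $k$ pieces of $\mathcal N_d$ and equals $I(d=d_*)$ on the others. Its leakage is at most $\sum_{\ell>k}u_\ell$, which tends to zero. Lemma 1 gives identifiability. ∎

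A *cycle* is a pattern with $m=p\ge3$, $S_1=\{m,1\}$ and $S_d=\{d-1,d\}$ for $d\ge2$.

**Lemma S4.** For a cycle and each integer $K\ge3$, there are eligibility sets with an additive admissible partition and a $(c/K,K^{-2})$-witness, where $c>0$ depends only on $m$.

*Proof.* Let $t_j=\lfloor Kx_j\rfloor$, and define
$$\chi_1=1+t_1-t_m,\qquad\chi_d=t_d-t_{d-1}\quad(d\ge2),\qquad\mathcal N_d=\{\chi_d=0\}.$$
This partition is additive and admissible. Let $\phi(t)=\max\{0,\min(t,K-1-t)\}/K$ and $\gamma=K^{-2}\sum_t\phi(t)\asymp K^{-1}$. Put
$$\nu_1=\phi(t_1)1_{\mathcal N_1}+\frac{\phi(t_m)-\phi(t_m-1)}K,\qquad\nu_d=\phi(t_d)1_{\mathcal N_d}\quad(d\ge2).$$
We claim that $\Pi_{\{j\}}\nu_d=\phi(t_j)/K$ for both $j\in S_d$. This is immediate for $d\ge2$. For $d=1$, integrating the first term over $x_1$ gives $\phi(t_m-1)/K$, which the second term corrects to $\phi(t_m)/K$. Integrating over $x_m$ instead, the first term gives $\phi(t_1)/K$ and the second telescopes to zero, since $\phi(-1)=\phi(K-1)=0$. In particular, $\int\nu_d=\gamma$.

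Define
$$\nu=\gamma+\sum_d\nu_d-\sum_j\phi(t_j)/K .$$
Under $\Pi_d$, the two terms $\nu_{d'}$ neighbouring $\nu_d$ cancel the two terms with $j\in S_d$. The remaining constants sum to $\gamma+(m-3)\gamma-(m-2)\gamma=0$. Thus $\Pi_d\nu=\nu_d$. On $\mathcal X_d$, this is zero for $d\ge2$ and at most $K^{-2}$ in absolute value for $d=1$. Finally, $|\nu|\le2m+1$, so $\nu/(2m+1)$ is the required witness. ∎

A *claw* is a pattern with three distinguished studies, called leaves, such that after relabelling the covariates:

- leaf $i$ records only covariate $i$, for $i=1,2,3$;
- each of these three covariates is also recorded by a study that is not a leaf;
- the other studies form a connected graph, in which two are adjacent if they share a covariate $j>3$.

**Lemma S5.** For a claw and each integer $K\ge1$, there are eligibility sets with an additive admissible partition and a $(c^p,2^{-(K-1)/2})$-witness, where $c=(1-2^{-1/p})/3$.

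*Proof.* Give the three triples of level $t$ in (4) the masses $\sigma_\omega=2^{-t}$, $2^{-t}$ and $-2^{-t}$, respectively. The total mass is $2-2^{1-K}\ge1$. The second and third marginals of $\sigma$ vanish away from $0$. For $0<t<K$, the first marginal at $1-2^t$ is $2\cdot2^{-t}-2^{-(t-1)}=0$. Away from $0$, it therefore has only the mass $-2^{1-K}$ at $1-2^K$.

Assign disjoint subintervals of $[0,1]$ to the triples, of length $c2^{-t}$ at level $t$. Their total length is less than one. If $x_j$ lies in the interval of $\omega$, its *label* is $\omega_j$ for $j\le3$ and $\omega$ itself for $j>3$. Other points have no label. Let $B_\omega$ be the product set on which all $p$ labels are those of $\omega$. These sets are disjoint, and $\lambda(B_\omega)\ge c^p|\sigma_\omega|$.

Leaf $i$ excludes the points where $x_i$ has label $0$. Every other study $d$ excludes the union of the projections of the sets $B_\omega$ on $S_d$. Unlabelled points are eligible, so $\lambda(\mathcal X_d)>0$. Put
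$$\nu=c^p\sum_{\omega\in\Omega}\sigma_\omega\frac{1_{B_\omega}}{\lambda(B_\omega)} .$$
Then $|\nu|\le1$ and $\int\nu\ge c^p$. The function $1_{\mathcal X_d}\Pi_d\nu$ is zero except for the first leaf at the label $1-2^K$. Its absolute value there is at most
$$\frac{c^p2^{1-K}}{c2^{-(K-1)/p}}\le2^{-(K-1)/2}.$$

It remains to construct the partition. Choose $d_*$ outside the leaves, and start from $\chi_d=I(d=d_*)$. For each $i\le3$, choose a path $d_0,\dots,d_k=d_*$ from leaf $i$, whose first step uses covariate $i$ and whose later steps use shared covariates $j>3$. The label of the covariate used at step $s$ determines a value of $\omega_i$, which we take to be zero at unlabelled points. Add this function to $\chi_{d_{s-1}}$ and subtract it from $\chi_{d_s}$.

The result is additive. The weight of leaf $i$ is its label, which vanishes on its excluded set. For any other study, all its labels come from the same $\omega$ on the projection of $B_\omega$. Incoming and outgoing terms cancel there, leaving $I(d=d_*)(1-\omega_1-\omega_2-\omega_3)=0$. ∎

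## S2 Proofs

### S2.1 Proof of lemma 1

If $\inf L=0$, then (S1) expresses $\theta$ as a limit of functionals of the observed data law. It also gives (2). Joint overlap follows from $\lambda(\bigcap_d\mathcal N_d)\le L(\chi)$.

Conversely, suppose that the design is identifiable. Let $\mathcal H$ consist of the sums $\sum_dh_d$, where $h_d$ is an integrable function of $x_{S_d}$ that vanishes on $\mathcal N_d$. Suppose that $1$ is outside the closure of $\mathcal H$ in $L_1(Q)$. The Hahn–Banach theorem then gives $|\nu|\le1$ with $E_Q(\nu)\ne0$ and $E_Q(\nu\mid X_{S_d})=0$ on every $\mathcal X_d$. The laws $P_\nu$ and $P_0$ give the same distribution of $O$ but different TATEs, a contradiction.

Since $q\ge C^{-1}$, for each $\eta>0$ we can thus choose $h$ such that $v=1-\sum_dh_d$ has $\|v\|_1\le\eta$. The operators $\mathrm{Id}-\Pi_d$ commute, and the $d$th annihilates both $h_d$ and constants. Hence $\prod_d(\mathrm{Id}-\Pi_d)v=0$. Telescoping gives
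$$v=\sum_dv_d,\qquad v_d=\Pi_d\prod_{d'<d}(\mathrm{Id}-\Pi_{d'})v,\qquad\|v_d\|_1\le2^{d-1}\eta .$$
Therefore $\chi_d=h_d+v_d$ defines a partition with leakage at most $2^m\eta$. ∎

### S2.2 Proof of theorem 1

*(a) implies (b).* For nonempty $M\subset[m]$, let
$$J_M=\bigcap_{d\in M}S_d,\qquad u_M=\Pi_{J_M}\prod_{d\in M}1_{\mathcal N_d}.$$
We show by induction on $|M|$ that there are $\{0,1\}$-valued functions $\chi_d(x_{S_d})$, for $d\in M$, that vanish on $\mathcal N_d$ and sum to $I(u_M=0)$. For $M=\{d\}$, take $\chi_d=1_{\mathcal X_d}$.

For $|M|\ge2$, let $M_1$ be maximal among the sets $R_j\cap M$ that are nonempty proper subsets of $M$. If there are none, take any singleton. Put $M_2=M\setminus M_1$. By laminarity, every $R_j\cap M$ other than $M$ lies within $M_1$ or within $M_2$. A covariate recorded in both groups therefore belongs to $J_M$. Conditional independence given $x_{J_M}$ yields
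$$u_M=v_1v_2,\qquad v_i=\Pi_{J_M}u_{M_i}.$$
Since $u_{M_i}\ge0$, it vanishes on $\{v_i=0\}$. Multiply the functions for $M_1$ by $I(v_1=0)$, and those for $M_2$ by $I(v_1>0,v_2=0)$. These multipliers depend only on $x_{J_M}$, and the resulting functions sum to $I(u_M=0)$. This completes the induction. Under joint overlap, $u_{[m]}=0$, which proves (b).

*(b) implies (c).* This follows from lemma 1.

*(c) implies (a).* If $R_i$ and $R_j$ are neither nested nor disjoint, choose one study from each of $R_i\setminus R_j$, $R_i\cap R_j$ and $R_j\setminus R_i$. The pattern of example 1 is then a minor of $\mathcal S$. That example has joint overlap and a $(1/4,0)$-witness. By lemma S2, (c) fails. ∎

### S2.3 Proof of theorem 2

*(a) implies (b).* Order the studies so that every $R_j$ is an interval. For a partition $\chi$, put $F_0=0$ and $F_d=\chi_1+\dots+\chi_d$, so that $F_m=1$. For $0<d<m$, the function $F_d=1-\sum_{d'>d}\chi_{d'}$ depends only on the covariates in
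$$\Big(\bigcup_{d'\le d}S_{d'}\Big)\cap\Big(\bigcup_{d'>d}S_{d'}\Big)=S_d\cap S_{d+1}.$$
Conversely, any integrable sequence $F_0,\dots,F_m$ with these properties defines a partition through $\chi_d=F_d-F_{d-1}$.

Take partitions whose leakage tends to zero. Truncating each $F_d$ to $[0,1]$ does not increase $|F_d-F_{d-1}|$. A subsequence of the truncated functions converges weakly in $L_2$, for all $d$. The limits depend on the same covariates and satisfy $F_0=0$, $F_m=1$ and $F_d=F_{d-1}$ on $\mathcal N_d$. Replacing $F_d$ by $I(F_d>1/2)$ preserves these properties and proves (b).

*(b) implies (c), and (c) implies (d).* The upper bound in (c) follows from lemma S1(a). The lower bound follows from lemma S1(b) with $\nu=1$ and no exclusions. The second implication is immediate.

*Failure of (a).* Tucker's (1972) theorem states that a family of sets without the consecutive ones property becomes one of the following after deleting sets and elements and relabelling. Here $k\ge1$, and $\mathcal A_k$ denotes the sets $\{1,2\},\{2,3\},\dots,\{k+1,k+2\}$.

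1. $\mathcal A_k$ and $\{1,k+2\}$.
2. $\mathcal A_k$, $\{1,\dots,k+1,k+3\}$ and $\{2,\dots,k+3\}$.
3. $\mathcal A_k$ and $\{2,\dots,k+1,k+3\}$.
4. $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and $\{2,4,6\}$.
5. $\{1,2\}$, $\{3,4\}$, $\{1,2,3,4\}$ and $\{1,3,5\}$.

Apply this to the sets $R_j$. Family 1 is a cycle. Family 3 is a claw with leaves $1$, $k+2$ and $k+3$, and family 4 is a claw with leaves $1$, $3$ and $5$. In family 2, replacing the last two sets by their intersection gives family 3. In family 5, replacing $\{1,2,3,4\}$ by its intersection with $\{1,3,5\}$ gives a relabelling of family 3 with $k=2$. Thus $\mathcal S$ has a cycle or a claw as a minor.

Suppose first that the minor is a cycle, of length $m'\le m$. Lemmas S4, S2 and S1(b), with $K=\lceil n^{1/4}\rceil+2$, give $r_n(\mathcal S)\gtrsim n^{-1/4}$. Next, apply lemma S3 to the cycle with $K_\ell=2^{\ell+1}$, followed by lemma S2. This gives one identifiable design with a $(c'\ell^{-2m'}K_\ell^{-1},K_\ell^{-2})$-witness for every $\ell$, where $c'>0$ is constant. Taking the least $\ell$ with $K_\ell\ge n^{1/4}$ gives $r_n(\mathcal D)\gtrsim n^{-1/4}(\log n)^{-2m}$.

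Suppose instead that the minor is a claw. Lemmas S5, S2 and S1(b), with $K$ large for each $n$, give $\inf_nr_n(\mathcal S)>0$. Applying lemma S3 before lemma S2 gives one identifiable design with $(4b_\ell,\epsilon_\ell)$-witnesses. Here the numbers $b_\ell>0$ are fixed, while each $\epsilon_\ell$ can be chosen as small as we wish. Given $a_n\to0$, choose $n_1<n_2<\cdots$ such that $a_n\le b_\ell$ for $n\ge n_\ell$, and take $\epsilon_\ell\le n_{\ell+1}^{-1/2}$. Then
$$r_n(\mathcal D)\ge b_\ell\ge a_n\qquad(n_\ell\le n<n_{\ell+1}). \tag{S2}$$
The choice $a_n=n^{-1/4}$ gives the stated bound. In both cases, (d) fails. ∎

### S2.4 Proof of corollary 1

Each of the two fixed designs in §S2.3 has witnesses with arbitrarily large $\gamma/\epsilon$. For the cycle, the ratio is of order $\ell^{-2m'}K_\ell$. For the claw with $a_n=n^{-1/4}$, it is at least $4n_{\ell+1}^{1/4}$.

Both $\int\nu$ and $\|1_{\mathcal X_d}\Pi_d\nu\|_2$ are continuous in $\nu\in L_2$. Polynomials therefore also achieve arbitrarily large ratios. Multiplying such a polynomial by a small constant places it in the Hölder ball and bounds it by one, without changing the ratio. The proof of lemma S1(b) uses only the CATEs $0$ and $\tau\nu$ with $\tau\le1$. It gives $\liminf_nn^{1/2}r_n(\mathcal D)\ge\gamma/(4\epsilon)$ in the restricted model, and this bound is arbitrarily large. ∎

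### S2.5 Proof of theorem 3

The pattern in (b) is a claw, so (b) was proved in §S2.3, ending with (S2). Theorem 2 gives the lower bound in (a). For the upper bound, fix an identifiable design and an integer $K\ge1$. Take a partition with $L(\chi)\le K^{-2}$. Number the studies around the circle, and put $J=\bigcap_dS_d$ and $H_d=S_d\cap S_{d+1}$, where $S_{m+1}=S_1$.

**Representing the partition.** Let $g=\Pi_m\chi_1$ and $F_d=\chi_1+\dots+\chi_d-g$. Then
$$\chi_1=1+F_1-F_m,\qquad\chi_d=F_d-F_{d-1}\quad(d\ge2). \tag{S3}$$
We claim that $F_d$ depends only on $x_{H_d}$. This is clear for $F_m=1-g$.

For $d<m$, use the Hoeffding decomposition $f=\sum_Tf^T$, where $f^T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\Pi_{T'}f$. Components with $T\subset J$ already depend only on $x_{H_d}$. For any other $T$, we have $\sum_{d'}\chi_{d'}^T=0$, and $\chi_{d'}^T=0$ unless $T\subset S_{d'}$. There are three cases.

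- If at most one study records all of $T$, these components vanish.
- If the studies that do so are $d'$ and $d'+1$ with $d'<m$, then $g^T=0$, and $F_d^T=0$ unless $d=d'$.
- If they are $m$ and $1$, then $g^T=\chi_1^T$, and $F_d^T=0$ for all $d<m$.

This proves the claim. Conversely, (S3) defines a partition for any integrable functions $F_d(x_{H_d})$.

**Rounding to integers.** For real $y$ and $z$,
$$\int_0^1\big|\lfloor y+u\rfloor-\lfloor z+u\rfloor\big|\,\mathrm du=|y-z| .$$
Also, $1+\lfloor F_1+u\rfloor=\lfloor1+F_1+u\rfloor$. Replacing every $F_d$ by $\lfloor F_d+u\rfloor$ therefore preserves the leakage on average over $u\in[0,1]$. We may thus assume that all $F_d$ are integer-valued and still have $L(\chi)\le K^{-2}$. It follows that
$$\sum_d\lambda(\mathcal N_d\cap\{\chi_d\ne0\})\le K^{-2}. \tag{S4}$$

**Bounding the weights.** We cut the range at levels of small probability, in the spirit of the shifting technique of Hochbaum and Maass (1985). In a ring, $H_1\cap H_m=J$. Hence $F_1$ and $F_m$ are conditionally independent given $x_J$ under $\lambda$. Put
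$$\pi_t=\lambda(F_m=t\mid x_J),\qquad\pi'_t=\lambda(F_1=t-1\mid x_J).$$
In each block $\{iK,\dots,iK+K-1\}$, $i\in\mathbb Z$, call the first minimizer of $\pi_t\pi'_t$ a *cut*. The cuts depend measurably on $x_J$. A minimum is at most an average, so the Cauchy–Schwarz inequality gives
$$\sum_{t\text{ cut}}\pi_t\pi'_t\le\Big\{\sum_{t\text{ cut}}(\pi_t\pi'_t)^{1/2}\Big\}^2\le\Big\{\frac1K\sum_{t\in\mathbb Z}(\pi_t\pi'_t)^{1/2}\Big\}^2\le K^{-2}. \tag{S5}$$

Let $\Phi(t)$ be $t$ minus the largest cut not exceeding $t$. Then $0\le\Phi<2K$, and $\Phi(t)=\Phi(t-1)+1$ unless $t$ is a cut. Since $J\subset H_d$, substituting $\Phi(F_d)$ for $F_d$ in (S3) gives a partition $\chi'$, with $|\chi'_d|\le2K$.

Wherever $\chi_d=0$, we also have $\chi'_d=0$. The only exception is for $d=1$, on the event that $F_m=F_1+1$ and $F_m$ is a cut. By conditional independence and (S5), this event has measure at most $K^{-2}$. Together with (S4), this gives $L(\chi')\le4/K$.

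Lemma S1(a) now yields $r_n(\mathcal D)\lesssim K^{-1}+Kn^{-1/2}$, uniformly over identifiable designs. Take $K=\lceil n^{1/4}\rceil$. ∎

### S2.6 Proof of lemma 2

**Partitions give influence functions.** Let $\chi\in\mathcal W$. Equation (2) holds throughout $\mathcal P$. Along a path with score $s$, the derivative of $\delta_d$ is $E(Us\mid X_{S_d},D=d)$, and the score of $Q$ is $s-E(s\mid G=1)$ evaluated at $G=1$. The expansions are uniform, so differentiating (2) gives
$$\sum_dE_Q\{\chi_dE(Us\mid X_{S_d},D=d)\}+E\Big\{\Big(\sum_d\chi_d\delta_d-\theta\Big)s\Bigm|G=1\Big\}=E\{\varphi(O,\chi)s\}.$$

**Influence functions give partitions.** Take bounded functions $\nu$ and $\xi$ with $E_Q(\xi)=0$. Write $\nu_d$ and $\xi_d$ for their conditional means given $X_{S_d}$ under $Q$. For small $t$, put
$$\mathrm dQ_t=(1+t\xi)\,\mathrm dQ,\qquad\delta^t=\frac{\delta+t\nu}{1+t\xi},\qquad\delta_d^t=\frac{\delta_d+t\nu_d}{1+t\xi_d}.$$
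Then $|\delta^t|\le2$, the TATE is $\theta+tE_Q(\nu)$, and $E_{Q_t}(\delta^t\mid X_{S_d})=\delta_d^t$ on $\mathcal X_d$.

Keep $\alpha$ and the source law of $(D,X_{S_D},A)$ fixed. Multiply the conditional law of $Y$ in study $d$ by $1+(\delta_d^t-\delta_d)w_dU$. This factor is positive for small $t$ and has conditional mean one. It changes the treatment contrast to $\delta_d^t$, because $w_dE(U^2\mid X_{S_d},D=d)=1$. We obtain a path in $\mathcal P$ with score
$$s=G\xi+\sum_dI(D=d)(\nu_d-\delta_d\xi_d)w_dU .$$

Let $f$ be any influence function. Define $\chi_d=\rho_dw_dE(fU\mid X_{S_d},D=d)$ on $\mathcal X_d$ and $\chi_d=0$ elsewhere. On target observations, define $b(X)=\alpha\{f-E(f\mid G=1)\}$. These functions are square-integrable, and
$$E_Q(\nu)=E(fs)=E_Q\Big(\nu\sum_d\chi_d\Big)+E_Q\Big\{\xi\Big(b-\sum_d\chi_d\delta_d\Big)\Big\}.$$
Varying $\nu$ gives $\sum_d\chi_d=1$, so $\chi\in\mathcal W$. Varying $\xi$, and using $E_Q(b)=0$ and (2), gives $b=\sum_d\chi_d\delta_d-\theta$.

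Consequently, $\varphi(\cdot,\chi)$ is the orthogonal projection of $f$ onto the functions $Gh_0(X)+\sum_dI(D=d)h_d(X_{S_d})U$ with $E_Q(h_0)=0$. Hence $E(f^2)\ge\psi(\chi)$.

Finally, $w_d$ is bounded above and away from zero. Thus $\psi^{1/2}$ is a Hilbert norm equivalent to the $L_2$-norm on tuples supported on the eligibility sets. It has a unique minimizer on the closed affine set $\mathcal W$. ∎

### S2.7 Proof of theorem 4

Fix a fold, and write $\mathbb P$ for its empirical mean. Put
$$\hat f_1=G\Big(\sum_d\hat\chi_d\hat\delta_d-\theta\Big),\qquad\hat f_2=\sum_dI(D=d)\frac{\hat\chi_d}{\hat\rho_d}\hat U,\qquad\hat f=\frac{\hat f_1}\alpha+\hat f_2 .$$
The error $\hat\theta-\theta$ is the average over folds of
$$(\mathbb P-P)\hat f+P\hat f+(\hat\alpha^{-1}-\alpha^{-1})\mathbb P\hat f_1 . \tag{S6}$$
Equation (2) holds for the estimated partition. Therefore
$$P\hat f=\sum_d\sum_a(2a-1)E_Q\Big[\hat\chi_d\,(\hat\mu_d-\mu_d)(a,\cdot)\Big\{1-\frac{\rho_de_d(a\mid\cdot)}{\hat\rho_d\hat e_d(a\mid\cdot)}\Big\}\Big].$$
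By Hölder's inequality, $|P\hat f|\lesssim\sum_d\|\hat\chi_d\|_2\,\epsilon_{1d}\epsilon_{2d}$. The $L_2(P)$-norms of $\hat f_1$ and $\hat f_2$ are $O_P(1)$. Chebyshev's inequality, conditional on the training data, shows that the other two terms of (S6) are $O_P(n^{-1/2})$. This proves (a).

For (b), let $\Delta$ be the sum of the absolute errors of all $\hat\mu_d$, $\hat e_d$ and $\hat\rho_d$, each set to zero outside $\mathcal X_d$. It is uniformly bounded, and $\|\Delta\|_2=o_P(1)$. For fixed $h\in L_2$ and any $M>0$,
$$\|h\Delta\|_2\le M\|\Delta\|_2+\|\Delta\|_\infty\|hI(|h|>M)\|_2 . \tag{S7}$$
Thus $\|h\Delta\|_2=o_P(1)$. It follows that
$$\|\hat f-\varphi(\cdot,\bar\chi)\|_{L_2(P)}\lesssim\sum_d\big(\|\hat\chi_d-\bar\chi_d\|_2+\|\bar\chi_d\Delta\|_2\big)=o_P(1).$$
By the conditional Chebyshev inequality, the first term of (S6) is $\mathbb P\varphi(\cdot,\bar\chi)+o_P(n^{-1/2})$. The second is $o_P(n^{-1/2})$ by the product condition. So is the third, because $\hat\alpha-\alpha=O_P(n^{-1/2})$ and
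$$\mathbb P\hat f_1=\alpha\sum_dE_Q\{\hat\chi_d(\hat\delta_d-\delta_d)\}+O_P(n^{-1/2})=o_P(1).\qquad∎$$

### S2.8 Proof of proposition 1

Constants in this proof may also depend on the bounds for the estimates. Write $\psi(\cdot,\cdot)$ and $\hat\psi(\cdot,\cdot)$ for the bilinear forms associated with (3) and its estimate, and let $\|h\|^2=\sum_d\|h_d\|_2^2$. The assumed bounds make $\hat\psi$ uniformly bounded and coercive, so its minimizer $\hat\chi$ over $\mathcal W$ exists and is unique.

Put $h=\hat\chi-\chi^*$. Optimality gives $\hat\psi(\hat\chi,h)=\psi(\chi^*,h)=0$. Therefore
$$\|h\|^2\lesssim\hat\psi(h,h)=(\psi-\hat\psi)(\chi^*,h).$$
Each form at $(\chi^*,h)$ is a finite sum of terms $\int\chi_d^*h_{d'}k\,\mathrm d\lambda$ and $\int\chi_d^*k\,\mathrm d\lambda\int h_{d'}k'\,\mathrm d\lambda$. The coefficients $k$ and $k'$ are bounded Lipschitz functions of the quantities being estimated. Let $\Delta$ now denote the sum of the absolute errors in those quantities. The Cauchy–Schwarz inequality gives
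$$|(\psi-\hat\psi)(\chi^*,h)|\lesssim\|h\|\Big(\sum_d\|\chi_d^*\Delta\|_2+\|\chi^*\|\,\|\Delta\|_2\Big).$$
By (S7), the expression in parentheses is $o_P(1)$. Hence $\|h\|=o_P(1)$. ∎
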